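# The Price of Adapting to Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram can greatly reduce the regret of a bandit algorithm, but an experimenter rarely knows which diagram is correct. For one variable that may or may not be a $d$-separator, no algorithm is optimal under both possibilities. We determine what is achievable for every nested sequence of diagrams $G_1\subseteq\dots\subseteq G_k$, allowing hidden confounders and either known or unknown marginals. To each pair we attach a width $N(G_i,G_j)$, computed from minimum cuts in graphs that mix the arrows of the two diagrams. Regrets $R_1,\dots,R_k$ are simultaneously attainable if and only if $R_iR_j\gtrsim N(G_i,G_j)\,T$ for all $i\le j$. This holds once $T$ is polynomially large in the alphabet sizes, up to a logarithm of the number of actions and constants depending on the size of the diagrams. We obtain a polynomial-time test for when adaptation is free, and examples where it is free despite an arbitrarily large polynomial gap between the minimax rates. Nesting cannot be dropped: for two arbitrary directed acyclic graphs, whether adaptation is free is undecidable.

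## 1 Introduction

Every edge missing from a causal diagram is an assumption. Such assumptions let an experimenter learn about one intervention by performing another, and so perform fewer harmful interventions. They are also often in doubt. One would like to profit from a sparse diagram when it is right, and keep the guarantee of a more cautious diagram when it is wrong.

Bilodeau, Wang and Roy [1] formalized this goal for bandits with $K$ actions, horizon $T$, and a post-action context $Z$ whose law under each action is known. If $Z$ $d$-separates the action from the reward, regret $\tilde O(\sqrt{|\mathcal Z|T})$ is possible [2], in place of $\sqrt{KT}$. They proved that no algorithm attains both rates. Liu, Attias and Roy [3] then showed that the best possible product of the two regrets is $KT$, up to logarithms.

These results concern one pair of diagrams: $A\to Z\to Y$, with and without the arrow $A\to Y$. Realistic hypotheses involve many variables, and the doubtful edges may be anywhere. Which causal assumptions can be exploited at no risk, and what do the others cost?

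**Contributions.** We answer this for every nested sequence of diagrams.

(a) We define a *between-diagram width* and prove that its pairwise values determine the whole Pareto frontier of regret (Theorem 4.1).

(b) We deduce that adaptation between $G\subseteq H$ is free, up to a logarithm, exactly when $N(G,H)^2\lesssim N(G,G)\,N(H,H)$ (Corollary 6.2).

(c) We prove that no computable criterion exists for arbitrary pairs of diagrams, even without hidden variables (Theorem 6.3).

**Impact.** The impossibility found in [1] is one extreme of a range of behaviours. The cost of doubting an assumption is not determined by the two minimax rates, and it can be far below the cost guaranteed by black-box model selection. For nested hypotheses, it can be read from the diagrams before any experiment is run.

## 2 Preliminaries

### 2.1 Causal Diagrams

Fix a set $\mathbf A$ of *action nodes* and a disjoint set $\mathbf V$ of *observed nodes* containing the reward $Y$. Let $m=|\mathbf A|+|\mathbf V|$. The variable $X_v$ at node $v$ takes $n_v$ values, with $n_v\ge4$ for $v\ne Y$. The reward is binary; rewards in $[0,1]$ reduce to this by randomized rounding. An *action* assigns values to all of $\mathbf A$. There are $K=\prod_{v\in\mathbf A}n_v$ actions and $\Omega=\prod_{v\in\mathbf V}n_v$ possible observations.

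A *diagram* $G$ consists of an acyclic set of arrows, none entering $\mathbf A$ or leaving $Y$, and a set of bidirected edges within $\mathbf V$ that represent hidden confounding. We write $G\subseteq H$ if every edge of $G$ is in $H$. Let $\mathbf A(G)$ be the set of action nodes with a directed path to $Y$ in $G$. We assume $\mathbf A(G)\neq\emptyset$, since otherwise all actions are optimal.

A *model* for $G$ consists of equations $X_v=f_v(X_{\mathrm{pa}(v)},\omega_v)$ for $v\in\mathbf V$. The noise vectors $\omega_S$ and $\omega_{S'}$ must be independent whenever $S,S'$ are disjoint and no bidirected edge joins them. A model induces an *environment* $\nu=(\nu_a)$, where $\nu_a$ is the law of $X_{\mathbf V}$ under action $a$. Write $\mathcal E(G)$ for the set of these environments and $\mu_a(\nu)=\mathbb E_{\nu_a}Y$.

We assume neither positivity nor faithfulness. Our lower bounds use only one independent hidden variable per bidirected edge, so the results also hold under that narrower convention.

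### 2.2 Problem Setting

In each of $T$ rounds, the experimenter chooses an action $a_t$, possibly at random, and observes a fresh sample from $\nu_{a_t}$.

Fix $B\subseteq\mathbf V\setminus\{Y\}$ that contains the non-action parents of its nodes in every diagram considered. The algorithm is told the law of $X_B$ under each action. Taking $B=\mathbf V\setminus\{Y\}$ gives the known marginals of [1, 2], and $B=\emptyset$ gives no distributional knowledge.

The *gap* of action $a$ is $\max_b\mu_b(\nu)-\mu_a(\nu)$. The worst-case regret of an algorithm on $G$ is
$$R(G)=\sup_{\nu\in\mathcal E(G)}\mathbb E\sum_{t=1}^T\Big(\max_a\mu_a(\nu)-\mu_{a_t}(\nu)\Big),$$
and $R^*(G)$ is its infimum over algorithms.

We write $\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ for Hellinger distance, so that $\|p-p'\|_1\le2\mathsf h(p,p')$. The letter $C$ denotes constants that depend only on $m$ and the number $k$ of diagrams.

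## 3 Between-Diagram Width

Fix $G\subseteq H$. For $S\subseteq\mathbf V$, the *hybrid graph* $\Gamma_S$ has the arrows of $H$ into nodes of $S$, and the arrows of $G$ into all other nodes. Let $\mathrm{An}(S)$ consist of $Y$ and the nodes of $\mathbf V$ with a directed path to $Y$ in $\Gamma_S$.

**Definition 3.1.** A nonempty set $D\subseteq\mathbf V$ is *admissible* if $D\subseteq\mathrm{An}(D)$ and the bidirected edges of $H$ within $D$ connect $D$. For such a set:

- $\mathbf A_D$ is the set of action nodes with a directed path to $D$ in $\Gamma_D$.
- $D$ is *costly* if $\mathbf A_D\cap\mathbf A(G)\ne\emptyset$.
- $\mathrm{cut}(D)$ is the minimum of $\prod_{v\in \mathbf C}n_v$ over sets $\mathbf C\subseteq(\mathbf A\cup\mathbf V)\setminus D$ that meet every directed path from $\mathbf A$ to $D$ in $\Gamma_D$.

The *width* of the pair is
$$N(G,H)=\max\{\mathrm{cut}(D): D\text{ admissible and costly},\ D\not\subseteq B\}.$$

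The set $D=\{Y\}$ always qualifies. Informally, an admissible set is a place where a small violation of $G$ can change the reward to first order. Its cut counts the experiments needed to search that place while the rest of the system obeys $G$. It is costly if the search can require varying an action node that affects the reward under $G$.

To compute the width, start from $(S,W)=(\mathbf V,\mathbf V)$ and repeatedly apply the first applicable rule.

1. If $S=\emptyset$, stop.
2. *Prune.* If $W\ne\mathrm{An}(S)$, pass to $(S\cap\mathrm{An}(S),\mathrm{An}(S))$.
3. *Split.* If the bidirected edges of $H$ within $S$ leave several components $S_u$, branch to the pairs $(S_u,W)$.
4. Otherwise, output $S$ as a *block*.

**Lemma 3.2.**

(a) The blocks are disjoint and admissible, and $N(G,H)$ is the largest cut of a costly block not contained in $B$. Hence at most $m$ minimum-cut computations determine it.

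(b) Let $G\subseteq G'\subseteq H$, and let $D\not\subseteq B$ be admissible for $(G,H)$. Then $\mathrm{cut}(D)\le N(H,H)$. If $\mathbf A_D$ meets $\mathbf A(G')$, then $\mathrm{cut}(D)\le N(G',H)$.

(c) $N(G,G)\le N(G,H)\le N(H,H)\le K$.

All proofs are in the appendices.

## 4 Analysis of the Regret Frontier

**Theorem 4.1 (Main Result).** Let $G_1\subseteq\dots\subseteq G_k$, and put $N_{ij}=N(G_i,G_j)$ for $i\le j$.

(a) For every algorithm, every $T$, and all $i\le j$, either $R(G_j)>T/128$ or
$$R(G_i)\,R(G_j)\ \ge\ 2^{-3m-10}\,N_{ij}\,T.$$

(b) Suppose $r_1,\dots,r_k>0$ satisfy $r_ir_j\ge N_{ij}\log K$ for all $i\le j$. Then for every $T$, a single algorithm achieves
$$R(G_i)\ \le\ C\,r_i\sqrt T+C\,K^2\Omega\log^{k+1}(K\Omega T)\qquad\text{for all }i.$$

The second term in (b) is absorbed by the first once $T\ge(K^2\Omega)^3$. The constraints with $i=j$ give the benchmark of an oracle who knows the diagram. Those with $i<j$ give the cost of not knowing it. No further constraint involves three or more diagrams.

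The upper bound rests on estimators that are valid under the larger diagram but whose variance is controlled by the hybrid cuts. Their bias is quadratic in the distance to a reference environment from the smaller diagram. A coarse check of the smaller diagram therefore suffices for a fine estimate.

**Lemma 4.2.** Fix $G\subseteq H$, a model for $G$ with environment $\bar\nu$, and a nonempty set $\mathcal S$ of actions. From these one can construct, for each block $D\not\subseteq B$:

- a distribution $\pi_D$ on $\mathcal S$;
- a number $\sigma_D^2\le2\,\mathrm{cut}(D)$;
- functions $\psi_{D,a}(b,x)$, for $a,b\in\mathcal S$, bounded in absolute value by $CK$.

They have the following property. Let $\nu\in\mathcal E(H)$ have the same marginals on $B$ as $\bar\nu$, with $\mathsf h^2(\nu_b,\bar\nu_b)\le\eta$ for all $b\in\mathcal S$. Then there are numbers $\delta_D(a)$ with
$$\Big|\mu_a(\nu)-\mu_a(\bar\nu)-\sum_D\delta_D(a)\Big|\le C\eta\qquad(a\in\mathcal S).\tag{1}$$
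Moreover, let $b$ be any random action in $\mathcal S$ whose $\mathbf A_D$-coordinates have the same law as under $\pi_D$, and let $X\sim\nu_b$. Then
$$|\mathbb E\psi_{D,a}(b,X)-\delta_D(a)|\le CK\eta,\qquad \mathbb E\psi_{D,a}(b,X)^2\le2\sigma_D^2+CK^2\eta.\tag{2}$$

Since (2) constrains only the $\mathbf A_D$-coordinates, the others can be used to exploit a smaller diagram during exploration. Algorithm 1 does this recursively. An *$i$-class* is a maximal set of actions that agree on $\mathbf A(G_i)$. The constant $C_1$ is large enough in terms of $m$.

> **Algorithm 1:** $\mathrm{Elim}(i,j,\mathcal S,T)$, where $i\le j$ and $\mathcal S$ is a nonempty union of $i$-classes.
>
> Restrict all diagrams, observations, actions and $B$ to $Y$ and its ancestors in $G_j$. The other action coordinates are set by the caller, or arbitrarily. Stop as soon as $T$ rounds have been played. Put $\lambda=\log(K\Omega T)$.
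>
> For $\epsilon=\frac12,\frac14,\dots$, as long as $\epsilon\ge r_j/\sqrt T$, run the following *phase* with $\eta=\epsilon/(C_1K)$ and $L=\log(KT\epsilon^2)$.
>
> 1. **Fit.** Play each $a\in\mathcal S$ for $\lceil C_1\Omega\lambda/\eta\rceil$ rounds, obtaining empirical laws $\hat\nu_a$. Increase $i$ as little as possible so that some $\bar\nu\in\mathcal E(G_i)$ has the given marginals on $B$ and satisfies $\mathsf h^2(\bar\nu_a,\hat\nu_a)\le\eta/4$ on $\mathcal S$. If no $i\le j$ works, play any action of $\mathcal S$ until the end.
> 2. **Explore.** Apply Lemma 4.2 to $(G_i,G_j)$, $\bar\nu$ and $\mathcal S$. Devote $t_D=\lceil C_1L(\sigma_D^2/\epsilon^2+K/\epsilon)\rceil$ rounds to each block $D\not\subseteq B$. Let $j_D$ be the largest $u\in\{i,\dots,j-1\}$ with $\mathbf A(G_u)\cap\mathbf A_D=\emptyset$.
>    - If there is none, draw each action from $\pi_D$.
>    - Otherwise, let $\mathrm{Elim}(i,j_D,\mathcal S,\min\{t_D,T\})$ choose the coordinates in $\mathbf A(G_{j_D})$. Take the rest from a fresh draw of $\pi_D$ in each round.
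> 3. **Eliminate.** Let $\hat\mu_a$ be $\mu_a(\bar\nu)$ plus the sum over $D$ of the average of $\psi_{D,a}$ on the rounds devoted to $D$. Increase $i$ as little as possible so that $\hat\mu$ varies by at most $2\epsilon$ on each $i$-class in $\mathcal S$. Keep the $i$-classes that contain an action with $\hat\mu_a\ge\max_{b\in\mathcal S}\hat\mu_b-2\epsilon$.
>
> After the phases, run $\mathrm{Elim}(i,j-1,\mathcal S,\cdot)$ for the remaining rounds if $i<j$. Otherwise play any action of $\mathcal S$.

Step 3 ends with $i\le j$, because $j$-classes are singletons after the restriction. Theorem 4.1(b) is attained by calling $\mathrm{Elim}(1,k,\cdot,T)$ on all actions, with each $r_i$ first capped at $K\log K$.

## 5 Examples

### 5.1 A Single Post-Action Context

Let $G$ be $A\to Z\to Y$, with $n_Z\le K$ and $B=\{Z\}$, and let $H$ add $A\to Y$. Then $N(G,G)=n_Z$ and $N(G,H)=N(H,H)=K$. This recovers the frontier of [3] at long horizons.

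If $H$ instead adds $Z\leftrightarrow Y$, the set $\{Z,Y\}$ gives the same widths. Doubt about confounding of the context thus costs as much as doubt about a direct effect.

### 5.2 Adapting to a $d$-Separator for Free

Take $B=\emptyset$, alphabets of size $n$, and $p\ge2$ action nodes. Let $G$ have the arrows
$$Z_1\to Z_2\to\dots\to Z_p,\qquad A_j\to Z_j,\qquad Z_p\to W_j\to Y\qquad(1\le j\le p).$$
Here $Z_p$ is a $d$-separator. For $0\le s<p$, let $H_s$ add $A_j\to W_j$ for every $j$, and $A_j\to Y$ for $j\le s$. Then
$$N(G,G)=n^2,\qquad N(G,H_s)=n^{\max\{2,\,s+1\}},\qquad N(H_s,H_s)=n^p.$$
Indeed, admissible sets are singletons, and each node other than $Y$ has cut at most $n^2$, with equality at $Z_2$. A minimum cut for $Y$ is $\{A_1,\dots,A_s,Z_p\}$ in the hybrid graph, and all of $\mathbf A$ in $H_s$.

The two minimax rates are $n\sqrt T$ and $n^{p/2}\sqrt T$ for every $s$. Up to logarithms, one algorithm attains both if and only if $s\le p/2$. In comparison, the product $KT$ supplied by regret balancing [3, 4] pairs $n\sqrt T$ with $n^{p-1}\sqrt T$.

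### 5.3 One Arrow Can Create the Entire Price

With the same conventions, let $G$ be $A_1\to Y\leftarrow V$, and let $H$ add arrows from $A_2,\dots,A_p$ to $V$. The set $\{V\}$ has cut $n^{p-1}$ but is not costly. Hence $N(G,H)=N(G,G)=n$, and adaptation is free. Adding $A_1\to V$ to $H$ raises $N(G,H)$ to $n^p$, its largest possible value.

## 6 When Adaptivity Is Free

### 6.1 A Criterion for Nested Diagrams

The next definition quantifies adaptive minimax optimality as introduced in [1]. When $B\ne\emptyset$, our regrets are worst-case over the marginals, whereas [1] compares regrets at each fixed choice of marginals.

**Definition 6.1.** The *price of adaptation* of a finite family $\mathcal G$ of diagrams is
$$\mathrm{price}(\mathcal G)=\limsup_{T\to\infty}\ \inf_{\text{algorithms}}\ \max_{G\in\mathcal G}\frac{R(G)}{R^*(G)}.$$

**Corollary 6.2.** For $G_1\subseteq\dots\subseteq G_k$, let $\rho=\max_{i\le j}\big(N_{ij}^2/(N_{ii}N_{jj})\big)^{1/4}$. Then
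$$\frac{\rho}{C\sqrt{\log K}}\ \le\ \mathrm{price}(\{G_1,\dots,G_k\})\ \le\ C\rho\sqrt{\log K}.$$

When all non-reward alphabets have size $n$, each width is an integer power of $n$. The price is then $O(\sqrt{\log n})$ if $N_{ij}^2\le N_{ii}N_{jj}$ for all pairs. Otherwise it is at least of order $n^{1/4}/\sqrt{\log n}$. Lemma 3.2 decides between these cases in polynomial time.

### 6.2 Undecidability Without Nesting

**Theorem 6.3.** Let $B=\emptyset$ and let all non-reward alphabets have size $n$. No computer program, given two diagrams $G,H$ without bidirected edges, can decide which of the following holds, even if promised that one does:

(i) $\mathrm{price}(\{G,H\})=O(\sqrt{\log n})$;

(ii) $\mathrm{price}(\{G,H\})\ge c\,n^{1/4}$ for some $c>0$ and all large $n$.

The obstruction comes from environments compatible with both diagrams. For nested diagrams, these are just the environments of the smaller one. For a general pair, they can encode the representations of any matroid.

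## 7 Related Work

The closest works are [1] and [3], whose pair of diagrams appears in Section 5.1. For that pair, the upper bound of [3] needs no lower bound on the horizon. Shahverdikondori, Etesami and Kiyavash [5] proved a Pareto tradeoff for an unknown number of reward parents, without hidden variables and with a different action set. Product tradeoffs in bandits appear in Lattimore [6], and our testing step follows [1, 3, 6]. The use of a between-class quantity to govern adaptation parallels the modulus of Cai and Low [7] in estimation. We know of no earlier characterization for general nested diagrams.

Known causal graphs have been exploited for simple regret in [8, 9, 10]. With known marginals, McMahan and Streeter [11] and Eldowa et al. [12] bounded regret through the overlap of the context distributions. The quantity that we bound by a cut in (5) is that of [11].

Several of our tools have established origins. The prune-and-split recursion is a two-diagram version of the identification recursion of Tian and Pearl [13]. The lower bound adapts the parity construction of Shpitser and Pearl [14]. Our estimators are one-step corrections of the kind that Jung, Tian and Bareinboim [15] developed for identifiable effects. The confidence levels follow Auer and Ortner [16].

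Li [17] proved that the conditional independencies implied by two Bayesian networks are undecidable. We borrow his idea of enforcing functional dependencies with two networks. Our reduction starts from the theorem of Kühne and Yashfe [18] and is proved in full.

## 8 Discussion

For nested causal hypotheses, one graphical number per pair determines which guarantees can coexist. For unrestricted hypotheses, no computable rule does.

Theorem 4.1 is sharp in the alphabet sizes for fixed diagrams, up to $\log K$. Its constants grow at least exponentially in $m$, so it does not settle the case of many variables with small alphabets. The algorithm is not computationally efficient, and its lower-order term has not been optimized. Two further cases remain open: actions that choose which nodes to intervene on, and non-nested diagrams that share a causal order.

## A Proofs for the Block Decomposition

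### A.1 Proof of Lemma 3.2

Pruning and splitting preserve the following invariant.

> (I) $S\cup\{Y\}\subseteq W$, the set $W$ contains the non-action $\Gamma_S$-parents of its nodes, and no bidirected edge of $H$ joins $S$ to $W\setminus S$.

Pruning leaves $\mathrm{An}(S)$ unchanged, so it never occurs twice in a row. Splitting shrinks $S$. The recursion therefore has depth at most $2m+1$, and its outputs are disjoint and admissible.

If $D\subseteq S$ is admissible, then $D\subseteq\mathrm{An}(D)\subseteq\mathrm{An}(S)$, and $D$ lies in one component of $S$. So every admissible $D$ lies in a block $D'$. Since $\Gamma_D\subseteq\Gamma_{D'}$, we have $\mathbf A_D\subseteq\mathbf A_{D'}$, and every cut for $D'$ is a cut for $D$. This proves (a).

Enlarging either diagram preserves admissibility and cannot decrease $\mathbf A_D$ or $\mathrm{cut}(D)$. Also $\mathbf A_D\subseteq\mathbf A(H)$, and $\mathrm{cut}(D)=1$ if $\mathbf A_D=\emptyset$. Finally, $\mathbf A$ is always a cut. These facts give (b) and (c). ∎

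### A.2 Linearizing a Product of Kernels

Let $p=\prod_v\kappa_v(x_v\mid x_{<v})$ and $\bar p=\prod_v\bar\kappa_v(x_v\mid x_{<v})$ be laws on a product of at most $m$ ordered finite sets. For a set $I$ of coordinates, let $p^I$ use $\kappa_v$ for $v\in I$ and $\bar\kappa_v$ elsewhere.

Given a function $\phi$, obtain $\phi_v(x_{\le v})$ by integrating out the later coordinates with the kernels $\bar\kappa$, and put $\phi_0=\mathbb E_{\bar p}\phi$. Define $d_v=\phi_v-\phi_{v-1}$ and $P_I\phi=\sum_{v\in I}d_v$.

**Lemma A.1.** If $\mathsf h^2(p,\bar p)\le\eta$, then:

(i) $\mathbb E_{p^I}P_I\phi=\mathbb E_{p^I}\phi-\mathbb E_{\bar p}\phi$.

(ii) $\|P_I\phi\|_\infty\le2m\|\phi\|_\infty$, $\mathbb E_{\bar p}P_I\phi=0$, and $\mathbb E_{\bar p}(P_I\phi)^2\le\mathrm{Var}_{\bar p}\phi$.

(iii) $\mathsf h^2(p^I,\bar p)\le C\eta$ and $|\mathbb E_pP_I\phi-\mathbb E_{p^I}P_I\phi|\le C\eta\|\phi\|_\infty$.

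*Proof.* The $d_v$ sum to $\phi-\mathbb E_{\bar p}\phi$, and $d_v$ has conditional mean zero under $\bar\kappa_v$. This gives (i) and (ii).

Let $\theta_v(x_{<v})=\mathsf h(\kappa_v,\bar\kappa_v)$. By the triangle inequality and data processing,
$$(\mathbb E_p\theta_v^2)^{1/2}=\mathsf h(p_{<v}\kappa_v,\,p_{<v}\bar\kappa_v)\le\mathsf h(p_{\le v},\bar p_{\le v})+\mathsf h(\bar p_{<v},p_{<v})\le2\sqrt\eta.$$
Turn $p$ into $p^I$ by replacing kernels from last to first. Replacing the kernel at $v$ moves the law by $(\mathbb E_p\theta_v^2)^{1/2}$. Hence $\mathsf h(p,p^I)\le2m\sqrt\eta$, which gives the first part of (iii).

For $v\in I$, the conditional mean of $d_v$ under both $p$ and $p^I$ is $e_v=\sum_{x_v}(\kappa_v-\bar\kappa_v)\phi_v$. It satisfies $|e_v|\le2\|\phi\|_\infty\min\{1,\theta_v\}$. Write
$$p^I-p=2\sqrt p\,\big(\sqrt{p^I}-\sqrt p\big)+\big(\sqrt{p^I}-\sqrt p\big)^2.$$
Cauchy–Schwarz then gives
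$$|\mathbb E_{p^I}e_v-\mathbb E_pe_v|\le2\,\mathsf h(p,p^I)(\mathbb E_pe_v^2)^{1/2}+\mathsf h^2(p,p^I)\|e_v\|_\infty\le C\eta\|\phi\|_\infty.$$
Summing over $v\in I$ finishes the proof. ∎

### A.3 Proof of Lemma 4.2

Fix a model for $H$ that induces $\nu$. Fix a topological order of $\mathbf V$ in $H$ in which $B$ comes first. Let $\nu^S$ use the equations and noises of $\nu$ on $S$ and those of $\bar\nu$ elsewhere, with the two noise families independent. Thus $\nu^{\mathbf V}=\nu$ and $\nu^\emptyset=\bar\nu$. Define
$$Q_S(x)=\mathbb P\big(f_v(x_{\mathrm{pa}(v)},\omega_v)=x_v\text{ for all }v\in S\big)$$
from the model of $\nu$, and define $\bar Q_S$ likewise from that of $\bar\nu$.

**Step 1: factorization.** Fix $b\in\mathcal S$ and a pair $(S,W)$ in the recursion. By (I), the laws of $X_W$ under $\nu^S_b$ and $\bar\nu_b$ are
$$p=Q_S\,\bar Q_{W\setminus S},\qquad\bar p=\bar Q_S\,\bar Q_{W\setminus S}.\tag{3}$$
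At a split into $S_1,S_2,\dots$, both $Q_S$ and $\bar Q_S$ factor over the components. Put $S_0=W\setminus S$. For $v\in S_u$, define
$$\bar\kappa_v=\bar Q_{S_u\cap\{\le v\}}\big/\bar Q_{S_u\cap\{<v\}},$$
taking the uniform law when the denominator is zero. Define $\kappa_v$ in the same way from $Q$ if $u\ge1$, and put $\kappa_v=\bar\kappa_v$ if $u=0$.

These are probability kernels, and their products telescope to $p$ and $\bar p$. In the notation of Lemma A.1, $p^S=p$, and $p^{S_u}$ is the law of $X_W$ under $\nu_b^{S_u}$ for $u\ge1$. At a prune, the new laws are marginals of the old ones.

**Step 2: linearization.** We claim that at every pair $(S,W)$ we have $\mathsf h^2(p,\bar p)\le C\eta$. We also claim there is a linear map $\mathcal L_{S,b}$ from functions of $X_W$ to functions of $X_{\mathbf V}$, not depending on $\nu$, such that
$$\begin{gathered}\|\mathcal L_{S,b}\phi\|_\infty\le C\|\phi\|_\infty,\qquad\mathbb E_{\bar\nu_b}(\mathcal L_{S,b}\phi)^2\le\mathrm{Var}_{\bar\nu_b}\phi,\\ \big|\mathbb E_{\nu_b}\mathcal L_{S,b}\phi-(\mathbb E_{\nu^S_b}\phi-\mathbb E_{\bar\nu_b}\phi)\big|\le C\eta\|\phi\|_\infty.\end{gathered}\tag{4}$$
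At the root, take $\phi\mapsto\phi-\mathbb E_{\bar\nu_b}\phi$. At a prune, restrict the map. At a split, take $\mathcal L_{S_u,b}=\mathcal L_{S,b}P_{S_u}$ and apply Lemma A.1. The recursion has bounded depth, so both claims follow.

Put $\delta_S(b)=\mu_b(\nu^S)-\mu_b(\bar\nu)$. Pruning leaves this unchanged. At a split we have $P_S=\sum_{u\ge1}P_{S_u}$, so Lemma A.1 with $\phi=Y$ gives $|\delta_S(b)-\sum_{u\ge1}\delta_{S_u}(b)|\le C\eta$. This proves (1) with the sum taken over all blocks.

**Step 3: sharing information between actions.** Fix a block $D$ and let $W=\mathrm{An}(D)$. Let $Z$ list the values of $D$ and of its $H$-parents, including action nodes. Then $Q_D$ and $\bar Q_D$ are functions of $Z$. Define
$$\alpha_a(z)=\sum_x\bar Q_{W\setminus D}(a,x),\qquad\gamma_a(z)=\sum_xx_Y\,\bar Q_{W\setminus D}(a,x),$$
summing over the values $x$ of $X_W$ for which $(a,x)$ agrees with $z$. Clearly $0\le\gamma_a\le\alpha_a$. By (3),
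$$\nu_a^D(Z=z)=Q_D(z)\alpha_a(z),\qquad\mu_a(\nu^D)=\sum_zQ_D(z)\gamma_a(z).$$
The same identities hold for $\bar\nu$ with $\bar Q_D$.

We now discard the blocks contained in $B$. The laws $p,\bar p$ agree on $B\cap W$ at the root, and pruning preserves this. So does splitting: $B\cap W$ is an initial segment, so its kernels agree on every history of positive probability. Thus, for a block $D\subseteq B$, we have $(Q_D-\bar Q_D)\alpha_a=0$, and hence $\delta_D(a)=0$. This proves (1).

**Step 4: the cut bounds the overlap.** Put $q_a(z)=\bar\nu_a(Z=z)$ and $q^*(z)=\max_{a\in\mathcal S}q_a(z)$. Let $\mathbf C$ be a minimum cut for $D$. Let $F$ consist of $D$ and the nodes with a directed path to $D$ in $\Gamma_D$ that avoids $\mathbf C$.

The set $F$ contains no action node. Its $G$-parents lie in $F\cup\mathbf C$, as do all nodes of $Z$. Therefore, once the noises of $\bar\nu$ are fixed, $X_{\mathbf C}$ determines $Z$. Writing $Z(a)$ for the value of $Z$ under action $a$ with these noises,
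$$\sum_zq^*(z)\le\mathbb E\,|\{Z(a):a\in\mathcal S\}|\le\mathrm{cut}(D).\tag{5}$$

**Step 5: the estimators.** A subscript $\pi$ will denote averaging over $a\sim\pi$. Let $\pi^\circ$ maximize $\sum_zq^*(z)\log q_\pi(z)$ over distributions on $\mathcal S$. Differentiating towards the point mass at $a$ gives
$$\sum_z\frac{q^*(z)\,q_a(z)}{q_{\pi^\circ}(z)}\le\sum_zq^*(z).$$
Let $\pi=\pi_D$ be the equal mixture of $\pi^\circ$ and the uniform law on $\mathcal S$. Put $w_a=\gamma_a/\alpha_\pi$, with $0/0=0$. Then $0\le w_a\le1/\pi(a)\le2K$, and Step 3 gives
$$\mathbb E_{b\sim\pi}\big[\mathbb E_{\nu_b^D}w_a(Z)-\mathbb E_{\bar\nu_b}w_a(Z)\big]=\delta_D(a).\tag{6}$$
Define
$$\sigma_D^2:=\max_{a\in\mathcal S}\mathbb E_{b\sim\pi}\mathrm{Var}_{\bar\nu_b}w_a(Z)\ \le\ \max_{a\in\mathcal S}\sum_z\frac{q_a(z)^2}{q_\pi(z)}\ \le\ 2\sum_zq^*(z).\tag{7}$$
By (5), $\sigma_D^2\le2\,\mathrm{cut}(D)$.

Set $\psi_{D,a}(b,\cdot)=\mathcal L_{D,b}w_a$, with the action coordinates of $Z$ fixed by $b$. The laws of $Z$ under $\nu_b^D$ and $\bar\nu_b$ depend on $b$ only through its $\mathbf A_D$-coordinates. So (6) and (7) hold for every random $b$ allowed in the lemma.

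The first bound in (2) now follows from (4) and (6). The second follows from (4), (7) and the pointwise inequality $\nu_b\le2\bar\nu_b+2(\sqrt{\nu_b}-\sqrt{\bar\nu_b})^2$. ∎

## B Proofs for the Regret Frontier

### B.1 A Testing Lemma

The diagrams in this lemma need not be nested.

**Lemma B.1.** Suppose that for every $\Delta\in(0,\Delta_0]$ there are $\nu^\circ\in\mathcal E(G)\cap\mathcal E(H)$ and $\nu^1,\dots,\nu^J\in\mathcal E(H)$ with the same marginals on $B$, and disjoint action sets $\mathcal A_1,\dots,\mathcal A_J$, such that for every $s$:

- under $\nu^\circ$, every action in $\mathcal A_s$ has gap at least $\Delta$;
- under $\nu^s$, every action outside $\mathcal A_s$ has gap at least $\Delta$;
- $\mathrm{KL}(\nu^\circ_a\|\nu^s_a)\le\beta\Delta^2\,\mathbb 1\{a\in\mathcal A_s\}$.

Then $R(H)\le\Delta_0T/8$ implies $R(G)R(H)\ge JT/(16\beta)$.

*Proof.* Take any positive $\Delta\in[8R(H)/T,\Delta_0]$, and let $T_s$ count the plays of $\mathcal A_s$. By Markov's inequality, the event $T_s>T/2$ has probability at most $1/4$ under $\nu^\circ$ and at least $3/4$ under $\nu^s$.

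Pinsker's inequality and the divergence decomposition [20, Lemma 15.1] give $\beta\Delta^2\,\mathbb E_{\nu^\circ}T_s\ge1/2$. Hence
$$R(G)\ge\Delta\sum_s\mathbb E_{\nu^\circ}T_s\ge\frac{J}{2\beta\Delta}.$$
Since $R(G)\le T$, this rules out $R(H)=0$. Now take $\Delta=8R(H)/T$. ∎

### B.2 Proof of Theorem 4.1(a)

Let $G=G_i$ and $H=G_j$, let $D$ attain $N(G,H)$, and fix $\Delta\le1/16$.

Each node $v\ne Y$ has room for a *gate* bit, a *sign*, and $b_v=\lfloor\log_2n_v\rfloor-2$ *message* bits. At action nodes, these are read through a fixed surjection from the alphabet onto bit strings. Unused bits at observed nodes are constant.

**Messages.** By the integral max-flow min-cut theorem, $\Gamma_D$ contains $\ell=\min_{\mathbf C}\sum_{v\in\mathbf C}b_v$ directed paths from $\mathbf A$ to $D$, with repetition allowed and at most $b_v$ through each $v\notin D$. The minimum is over the cuts of Definition 3.1. Since $2^{b_v}\ge n_v/8$, we have $2^\ell\ge8^{-m}\mathrm{cut}(D)$.

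Stop each path at its first node in $D$, so that all its arrows except possibly the last belong to $G$. Copy a separate message bit of its initial node along each path, and let its final node read that bit. An action thus determines a message in $\{0,1\}^\ell$.

**Gate.** Choose $A^*\in\mathbf A_D\cap\mathbf A(G)$, and let $g(a)$ be its gate bit. Copy this bit along arrows of $G$ to every descendant of $A^*$, except that $Y$ only reads it. A shortest path from $A^*$ to $D$ in $\Gamma_D$ shows that some node of $D$ can read $g(a)$ through an arrow of $H$.

For $s\in\{0,1\}^\ell$, let $\mathcal A_s$ be the set of actions with message $s$ and gate $1$. These sets are nonempty and disjoint.

**Signs.** Choose a tree in $\Gamma_D$ that spans $\mathrm{An}(D)$ and is directed towards $Y$. Given signs $(\xi_v)_{v\in D}$, put $\xi_v=1$ outside $D$ and define
$$\chi_v=\xi_v\prod_{u\to v\text{ in the tree}}\chi_u.$$
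Each tree node $v\ne Y$ stores $\chi_v$, and $\chi_Y=\prod_{v\in D}\xi_v$. The reward is Bernoulli with mean $\frac12+\frac14\chi_Y-\Delta g(a)$.

**Environments.** In $\nu^\circ$, the $\xi_v$ for $v\in D$ are independent and uniform. Then the $\chi_v$ for $v\in D$ are also independent and uniform, so they can be generated from private noise alone. Everything else uses only arrows of $G$. Hence $\nu^\circ\in\mathcal E(G)$.

To define $\nu^s$, choose a spanning tree of $D$ made of bidirected edges of $H$. Place an independent hidden uniform sign $\tau_e$ on each of its edges, and put $\xi_v=\zeta_v\prod_{e\ni v}\tau_e$. Here $\zeta_v=1$ if all bits read by $v$ agree with message $s$ and gate $1$. Otherwise $\zeta_v$ is a private uniform sign. At one fixed node of $D$, multiply $\xi_v$ by a further private sign of mean $8\Delta$. This is a model for $H$.

The vector $(\prod_{e\ni v}\tau_e)_{v\in D}$ is uniform over sign vectors with product $1$. So under $\nu_a^s$, the vector $\xi$ has law
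$$2^{-|D|}\Big(1+8\Delta\,\mathbb 1\{a\in\mathcal A_s\}\prod_{v\in D}\xi_v\Big).$$

**Verification.** Every proper subset of the $\xi_v$ is uniform. The vector $X_B$ depends only on the action and on $(\xi_v)_{v\in D\cap B}$. Since $D\not\subseteq B$, its law is the same in all these environments.

By data processing, $\mathrm{KL}(\nu^\circ_a\|\nu^s_a)$ vanishes outside $\mathcal A_s$. On $\mathcal A_s$ it is at most $-\frac12\log(1-64\Delta^2)\le64\Delta^2$. Finally,
$$\mu_a(\nu^\circ)=\tfrac12-\Delta g(a),\qquad\mu_a(\nu^s)=\mu_a(\nu^\circ)+2\Delta\,\mathbb 1\{a\in\mathcal A_s\}.$$
Lemma B.1 applies with $J=2^\ell$, $\beta=64$ and $\Delta_0=1/16$. ∎

### B.3 Proof of Theorem 4.1(b)

The hypotheses give $r_i\ge1$, and $N_{ij}\le K$. Capping each $r_i$ at $K\log K$ therefore preserves them.

Restricting to $Y$ and its ancestors in $G_j$ preserves all widths among $G_1,\dots,G_j$. If $\nu\in\mathcal E(G_u)$ with $u\le j$, the restricted observations follow a model for the restriction of $G_u$, however the omitted action coordinates are set. We keep the original values of $K$ and $\Omega$ in all calls.

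A call plays only in its current set $\mathcal S$, whatever data it receives. We prove the following by induction on $j$.

> If $i\le u\le j$ and $\nu\in\mathcal E(G_u)$, then the expected regret of $\mathrm{Elim}(i,j,\mathcal S,T)$ against the best action of $\mathcal S$ is at most $C(r_u\sqrt T+K^2\Omega\lambda^{j+1})$.

Gaps below are measured against that action.

There are at most $C\lambda$ phases. If there are any, the last has $\epsilon\in[r_j/\sqrt T,\,2r_j/\sqrt T)$. Since $r_j\le K\log K$, we have $L\le C(\log K+s)$ at $s$ phases before the last. Summing over phases,
$$\sum\frac1\epsilon\le\frac{2\sqrt T}{r_j},\qquad\sum\frac{\sqrt L}\epsilon\le\frac{C\sqrt{T\log K}}{r_j},\qquad\sum\frac L\epsilon\le\frac{C\sqrt T\log K}{r_j}.\tag{8}$$

**Concentration.** Say that a phase *fails* if, for some $a\in\mathcal S$, Step 1 produces $\mathsf h^2(\hat\nu_a,\nu_a)>\eta/4$ or Step 3 produces $|\hat\mu_a-\mu_a(\nu)|>\epsilon$.

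By Bernstein's inequality, an empirical frequency from $s$ samples satisfies $|\hat p-p|\le\sqrt{2px/s}+x/s$ with probability at least $1-2e^{-x}$. This implies $(\sqrt{\hat p}-\sqrt p)^2\le6x/s$. A union bound over actions and observations shows that Step 1 fails with probability at most $1/T$.

If it does not fail, then $\mathsf h^2(\nu_a,\bar\nu_a)\le\eta$ on $\mathcal S$, and Lemma 4.2 applies because $\nu\in\mathcal E(G_j)$. In each round of Step 2, conditionally on the past, the $\mathbf A_D$-coordinates have their law under $\pi_D$. The action lies in $\mathcal S$ even when a subcall is used, because membership depends only on $\mathbf A(G_i)\subseteq\mathbf A(G_{j_D})$.

For large $C_1$, (1) and (2) bound the total bias by $\epsilon/2$. The summands are bounded by $CK$ and have conditional variance at most $2\sigma_D^2+CK\epsilon$. Apply the martingale Bernstein inequality at deviation $\epsilon/(2m)$, with a union bound over actions and blocks. By the choice of $t_D$, Step 3 fails with probability at most $1/(T\epsilon^2)$.

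**Before the first failure.** The true environment is a valid fit for $G_u$, and its means are constant on $u$-classes. So $i$ never exceeds $u$. The best action survives each phase. Every survivor has $\hat\mu_a\ge\max_b\hat\mu_b-4\epsilon$, and hence gap at most $6\epsilon$. Thus all gaps in $\mathcal S$ are at most $12\epsilon$ at the start of the phase with accuracy $\epsilon$.

**Cost of failure.** The first failure occurs in that phase with probability at most $2/(T\epsilon^2)$. The regret from that phase onwards is then at most $12\epsilon T$, since play stays in $\mathcal S$. By (8), failures contribute at most $C\sqrt T$ in total.

It remains to bound the regret of the steps that begin before any failure. Step 1 costs at most $CK^2\Omega\lambda$ per phase. For a block $D$ in Step 2 there are two cases.

**Case 1: $j_D$ is undefined, or $u>j_D$.** Then either $u=j$ or $\mathbf A_D$ meets $\mathbf A(G_u)$. Lemma 3.2(b) gives $\mathrm{cut}(D)\le N_{uj}$. The block costs at most $12\epsilon t_D\le CL(N_{uj}/\epsilon+K)$. By (8), all such blocks together cost at most
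$$C\,\frac{N_{uj}\log K}{r_j}\sqrt T+CK\lambda^2\ \le\ Cr_u\sqrt T+CK\lambda^2.$$

**Case 2: $u\le j_D$.** The subcall controls every coordinate that affects the reward, and $i\le u\le j_D<j$. By induction, its conditional expected regret is at most $C(r_u\sqrt{t_D}+K^2\Omega\lambda^j)$. Lemma 3.2(b) gives
$$\sqrt{t_D}\le C\big(\sqrt{LN_{jj}}/\epsilon+1/\epsilon+LK\big).$$
Now use (8), $r_j^2\ge N_{jj}\log K$, $r_u\le K\lambda$ and $j\ge2$. All such blocks together cost at most $C(r_u\sqrt T+K^2\Omega\lambda^{j+1})$.

**After the phases.** If $u=j$, every remaining gap is at most $12r_j/\sqrt T$, so the remaining regret is at most $12r_u\sqrt T$. If $u<j$, then $i\le u\le j-1$, and the induction hypothesis covers the last call. ∎

### B.4 Proof of Corollary 6.2

Applied to a single diagram, Theorem 4.1 gives, for large $T$,
$$\sqrt{N_{ii}T}/C\le R^*(G_i)\le C\sqrt{N_{ii}T\log K}.$$
For the upper bound, apply part (b) with $r_i=\rho\sqrt{N_{ii}\log K}$.

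For the lower bound, apply part (a) to a pair attaining $\rho$. Either $R(G_j)>T/128$, in which case $R(G_j)/R^*(G_j)$ grows without bound in $T$, or the product of the two ratios is at least $\rho^2/(C\log K)$. ∎

## C Proof of Theorem 6.3

All random variables in this section take finitely many values, and $\mathrm{Ent}$ denotes Shannon entropy. A matroid on a finite set $E$ is *entropic* if there are variables $(F_e)_{e\in E}$ and $h>0$ with $\mathrm{Ent}(F_S)=h\cdot\mathrm{rank}(S)$ for all $S\subseteq E$. We use three known results.

- It is undecidable whether a given finite matroid is entropic [18].
- In an entropic representation of a connected matroid of rank at least two, each variable is uniform on its support [19].
- The minimax regret of $J$-armed Bernoulli bandits is of order $\sqrt{JT}$ for $T\ge J\ge2$, and the algorithm MOSS attains it [20, Chapters 9 and 15].

Components of rank at most one can be represented over any alphabet. So every entropic matroid has a representation in which all non-loop variables are uniform on $\mathbb Z_d$, for a common $d\ge2$.

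### C.1 From a Matroid to a System of Constraints

Fix a matroid of rank $r\ge1$ with basis $\{1,\dots,r\}$. Introduce variables $F_e,Z_e,M_e$ for $e\in E$, variables $W_1,\dots,W_r$, and a variable $F'$. Require each of the two families
$$I_1=\{F_1,\dots,F_r\}\cup\{Z_e:e\in E\},\qquad I_2=\{W_1,\dots,W_r\}\cup\{M_e:e\in E\}$$
to be mutually independent. Also impose the following *rules*. Each says that one variable, its *head*, is a function of a set of other variables.

- $F_e$ is a function of $F_S$ whenever $e\notin S$ lies in the closure of $S$.
- Each of $F_e,Z_e,M_e$ is a function of the other two.
- For each $i\le r$, each member of $\{F_i,W_i\}\cup\{M_e:e\in E\}$ is a function of the others.
- Each of $F_1,F'$ is a function of the other.

Every variable is the head of some rule.

**Lemma C.1.** If the matroid is entropic, the system has a solution with values in $\mathbb Z_d$ in which $F'=F_1$ is uniform. Otherwise, $F_1$ is constant in every solution.

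*Proof.* Given a representation over $\mathbb Z_d$, take fresh independent uniform $Z_e$. Then $M_e=F_e+Z_e$, $W_i=F_i+\sum_eM_e$ and $F'=F_1$ complete a solution.

Conversely, every solution satisfies, for $e\in E$ and $i\le r$,
$$\mathrm{Ent}(F_e)=\mathrm{Ent}(F_e\mid Z_e)\le\mathrm{Ent}(M_e)=\mathrm{Ent}(M_e\mid W_i,M_{E\setminus\{e\}})\le\mathrm{Ent}(F_i).$$
So $F_1,\dots,F_r$ have a common entropy $h$, every $F_e$ has entropy at most $h$, and $\mathrm{Ent}(F_E)=rh$.

Every basis determines $F_E$, so its variables are independent, each with entropy $h$. The first rule then gives $\mathrm{Ent}(F_S)=h\cdot\mathrm{rank}(S)$ for all $S$. If the matroid is not entropic, then $h=0$. ∎

### C.2 From Constraints to Two Graphs

Create nodes $U_x$ and $O_x$ for each variable $x$ of the system, and a node $T_\varrho$ for each rule $\varrho$. Define two acyclic graphs on these nodes.

- In $H^-$, order the $U$-nodes with those of $I_1$ first. These have no parents, and every other $U$-node has all earlier $U$-nodes as parents. The parent of $O_x$ is $U_x$. If $\varrho$ says that its head is a function of $S$, the parents of $T_\varrho$ are $U_S$.
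- In $G^-$, connect the $O$-nodes in the same way, using $I_2$. For each $x$, add a directed path from $O_x$ to $U_x$ that passes through all the $T_\varrho$ with head $x$.

A solution of the system gives a law that is Markov for both graphs: set $U_x$, $O_x$ and every $T_\varrho$ with head $x$ equal to $x$. Write $V=U_{F_1}$ and $V'=U_{F'}$.

**Lemma C.2.** If the matroid is not entropic, then $V\perp V'$ in every law that is Markov for both graphs.

*Proof.* We repeatedly use the following fact.

> (∗) If $\Phi$ is almost surely both a function of $\alpha$ and a function of $\alpha'$, and $\alpha\perp\alpha'\mid\gamma$, then $\Phi$ is a function of $\gamma$.

It holds because $\Phi$ is conditionally independent of itself given $\gamma$.

Let $\Phi_x$ be the conditional law of $U_x$ given the other $U$-nodes $U_{-x}$. It is a function of $U_{-x}$. Take a rule $\varrho$ saying that $x$ is a function of $S$. The graph $H^-$ gives $T_\varrho\perp U_x\mid U_{-x}$, and $G^-$ gives $U_x\perp U_{-x}\mid T_\varrho$. Therefore
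$$\Phi_x=\mathbb P(U_x\in\cdot\mid U_{-x},T_\varrho)=\mathbb P(U_x\in\cdot\mid T_\varrho)$$
is also a function of $T_\varrho$. Now apply (∗) three times.

- Since $T_\varrho\perp U_{-x}\mid U_S$ in $H^-$, $\Phi_x$ is a function of $U_S$.
- Since $T_\varrho\perp U_{-x}\mid O_x$ in $G^-$, it is a function of $O_x$.
- Since $O_x\perp U_{-x}\mid U_x$ in $H^-$, it is a function of $U_x$.

The last two facts show that the family $(\Phi_x)$ meets both independence requirements.

To check the rule $\varrho$, we replace the arguments $U_y$, $y\in S$, by $\Phi_y$ one at a time. Suppose $\Phi_x$ is a function of $(U_y,\gamma)$, where $\gamma$ lists the other current arguments. Both $\gamma$ and $\Phi_x$ are functions of $U_{-y}$, and $U_y\perp U_{-y}\mid(\Phi_y,\gamma)$. By (∗), $\Phi_x$ is a function of $(\Phi_y,\gamma)$.

Thus $(\Phi_x)$ solves the system. By Lemma C.1, $\Phi_{F_1}$ is constant, so $V$ is independent of the other $U$-nodes. ∎

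### C.3 From Two Graphs to a Bandit Problem

Add action nodes $A_0,A_1$ and the reward $Y$, so that $K=n^2$. Obtain $G$ from $G^-$ by adding $A_0\to Y\leftarrow V'$. Obtain $H$ from $H^-$ by adding these two arrows and also $A_0\to V\leftarrow A_1$. Both diagrams are computable from the matroid.

Under $G$, only $A_0$ affects the observations, and every $n$-armed Bernoulli bandit occurs. Under $H$, every $n^2$-armed Bernoulli bandit occurs, by copying along $V\to V'\to Y$. So for large $T$, $R^*(G)$ is of order $\sqrt{nT}$ and $R^*(H)$ is of order $n\sqrt T$.

**If the matroid is entropic, then (ii) holds.** Let $n\ge d$. In $\nu^\circ$, give the non-reward nodes the law obtained from Lemma C.1. Put $\chi(v)=\mathbb 1\{v=0\}-\mathbb 1\{v=1\}$, and let $Y$ have conditional mean
$$\tfrac12+\tfrac14\chi(V')-\Delta\,\mathbb 1\{a_0\ne0\}.$$
Then $\nu^\circ\in\mathcal E(G)\cap\mathcal E(H)$.

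For each action $s$ with $s_0\ne0$, define $\nu^s$ by changing the law of $V$ under that action to $(1+4d\Delta\chi(v))/d$. Keep every other kernel of $H$. This raises the mean of $s$ by $2\Delta$ and affects no other action.

For $\Delta\le1/(8d)$, the divergence at $s$ is $-\frac1d\log(1-16d^2\Delta^2)\le16d^2\Delta^2$. Lemma B.1 gives
$$R(H)>\frac T{64d}\qquad\text{or}\qquad R(G)R(H)\ge\frac{n(n-1)T}{256d^2}.$$
Since $R^*(G)R^*(H)$ is of order $n^{3/2}T$, the price is at least a constant times $n^{1/4}/d$.

**If the matroid is not entropic, then (i) holds.** Fix $n$. Let $\mathcal P_G$ and $\mathcal P_H$ be the compact sets of laws that are Markov for $G^-$ and $H^-$. By Lemma C.2 and compactness, there is $\delta>0$ such that every $p\in\mathcal P_G$ within $\ell_1$-distance $\delta$ of $\mathcal P_H$ satisfies
$$\|p(V,V')-p(V)\otimes p(V')\|_1\le1/K.\tag{9}$$

Let $H^\circ$ be the four-node diagram with arrows $A_0\to V$, $A_1\to V$, $V\to Y$ and $A_0\to Y$. Under either $G$ or $H$, the laws of $(V,Y)$ form an environment in $\mathcal E(H^\circ)$. Use the following algorithm.

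1. Play one fixed action $\lceil T^{1/3}\rceil$ times, and form the empirical law of the non-reward observed nodes.
2. If this law is farther than $\delta/2$ from $\mathcal P_H$, run MOSS over the values of $A_0$.
3. Otherwise, run the phases of Algorithm 1 for the single diagram $H^\circ$, with $r_1=\sqrt{K\log K}$. Then run MOSS on one surviving action for each surviving value of $A_0$.

The empirical law is within $\delta/2$ of the truth except with probability $o(1/T)$. So under $H$ the algorithm takes branch 3, and Section B.3 gives $R(H)\le Cn\sqrt{T\log n}+o(\sqrt T)$.

Under $G$, branch 2 costs at most $C\sqrt{nT}$. In branch 3 we may assume (9). By data processing, the law of $(V,Y)$ under each action is then within $1/K$ of the product of its marginals.

Phases with $\epsilon>1/K$ cost $o(\sqrt T)$. In later phases, before any failure, $\|\bar\nu_a-\nu_a\|_1\le2\sqrt\eta\le2/K$ on $\mathcal S$. There are two blocks.

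- For $\{V\}$, the weight is $w_a=\mathbb 1\{b=a\}\,\mathbb E_{\bar\nu_a}[Y\mid V]/\pi(a)$. The variance of $\mathbb E_{\bar\nu_a}[Y\mid V]$ is at most the $\ell_1$-distance from $\bar\nu_a$ to the product of its marginals, which is at most $7/K$. Hence $\sigma_{\{V\}}^2\le14$.
- For $\{Y\}$, we have $Z=(A_0,V,Y)$, and $\nu_a$ depends only on $a_0$. Hence $\sum_zq^*(z)\le n+2$, and (7) gives $\sigma^2_{\{Y\}}\le2n+4$.

By (8), the phases and their failures therefore cost at most $C\sqrt{T\log n}+o(\sqrt T)$. If no phase fails, an optimal value of $A_0$ survives, and the last run of MOSS costs at most $C\sqrt{nT}$. All error terms are uniform over environments for fixed $n$. Thus $R(G)\le C\sqrt{nT}+o(\sqrt T)$, and the price is $O(\sqrt{\log n})$.

A program distinguishing (i) from (ii) would therefore decide whether a matroid is entropic, contradicting [18]. ∎
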